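# Near-Optimal Policy Menus with Quasi-Polynomially Many Solver Calls under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective planner should offer a decision maker a short menu of policies. We ask how many calls to a single-objective solver this takes when there are $d$ linearly weighted objectives with values in $[0,1]$, and a prior over the weights. We propose *sample-averaged scalarisation* (SAS), which calls the solver at averages of sampled weights. For every log-concave prior, $(k/\eta)^{\mathrm{polylog}(d)/\delta^2}$ calls yield $k$ policies whose expected error is at most $1+\delta$ times that of the best menu of size $k$, up to an additive $\eta$ and the solver's own error. Quasi-polynomial cost is unavoidable. For the uniform prior, an exact solver and $k=d$, any constant factor with additive error $1/(10d)$ takes $d^{\Omega(\log d)}$ calls. The cost becomes exponential in a power of $d$ if the prior is arbitrary, if the maximal error replaces the expected error, or if the sampled weights are not averaged.

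## 1 Introduction

When the relative importance of objectives is unknown, a planner must prepare for many weightings. A modular approach is to scalarise the problem at selected weights and pass each scalarised problem to an existing solver. Roijers et al. (2014) proposed two such methods that tolerate approximate solvers. *Approximate optimistic linear support* (AOLS) aims at a good policy for every weight. *Scalarised sample-based incremental improvement* (SSII) draws weights from a prior and concentrates its effort there. In their two-objective experiments the prior gave a small advantage, and no guarantee was proved for SSII.

This leaves open what a prior is worth. The question matters most when the number of objectives $d$ is large. Covering every weight can then take exponentially many calls, even if $d+2$ policies suffice (Theorem 3). Suppose that some menu of $k$ policies serves a decision maker drawn from the prior well. Can we find an equally good menu without exploring the whole weight simplex?

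We show that we can if the prior is log-concave. This class contains the uniform distribution on any convex set of weights, and hence all knowledge of the form "cost matters more than delay". Our method, *sample-averaged scalarisation* (SAS), calls the solver at the average of $t$ sampled weights, where $t$ is polylogarithmic in $d$. For values in $[0,1]$ we prove the following.

- For any log-concave prior, SAS comes within a factor $1+\delta$ of the best menu of size $k$, up to an additive $\eta$ and the solver's error. It uses $(k/\eta)^{\mathrm{polylog}(d)/\delta^2}$ calls (Theorem 1).
- For the uniform prior and a wide range of $k$, every algorithm needs $k^{\Omega(\log d)}$ calls for a constant factor with additive error $1/(10d)$. This holds even if it keeps every policy it sees (Theorem 2).
- For general priors, or for the maximal error, the cost is exponential in a power of $d$ (Theorem 3).
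- Without averaging, as in SSII, $N$ samples give a worst-case factor of order $d/\log N$ for log-concave priors (Theorem 4 gives the exact ranges).

Thus, for $k=d$ and $\eta=d^{-2}$, the cost of a near-optimal menu under a log-concave prior is $d^{(\log d)^{\Theta(1)}}$. We do not determine the power of $\log d$. The upper bound uses a recent theorem of Bizeul and Klartag (2025) from convex geometry.

## 2 Background

We first describe the planning model and the error measures. We then collect the facts that we need about log-concave distributions.

### 2.1 MOMDPs and Solvers

In a multi-objective Markov decision process (MOMDP), each policy has a value vector with one entry per objective (Roijers et al. 2013). We assume that these vectors form a compact set $\mathcal V\subseteq[0,1]^d$, and we identify a policy with its vector. Weights lie in the simplex $\mathcal W=\{\mathbf w\ge 0:\sum_i w_i=1\}$. The optimal scalarised value is
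$$V^*(\mathbf w)=\max_{\mathbf V\in\mathcal V}\mathbf w\cdot\mathbf V .$$
This formula defines a convex function on all of $\mathbb R^d$. A *convex coverage set* (CCS) is a subset of $\mathcal V$ that attains the maximum for every $\mathbf w\in\mathcal W$.

**Definition 1.** *Given $\mathbf w\in\mathcal W$, an* $\epsilon$-approximate solver *returns some $\mathbf V\in\mathcal V$ with $\mathbf w\cdot\mathbf V\ge(1-\epsilon)V^*(\mathbf w)$. It is* exact *if $\epsilon=0$.*

An algorithm accesses the MOMDP only through the solver and through evaluation of the returned policies. It may output only such policies. Mixing them would not help, since scalarisation is linear.

### 2.2 Priors and Menus

Let $pr$ be a prior on $\mathcal W$, and let $\bar V=\mathbb E_{\mathbf w\sim pr}V^*(\mathbf w)\le 1$. A *menu* is a finite set $S$ of policies. Following Roijers et al. (2014), its *expected error* is
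$$\mathrm{err}(S)=\mathbb E_{\mathbf w\sim pr}\Big[V^*(\mathbf w)-\max_{\mathbf V\in S}\mathbf w\cdot\mathbf V\Big].$$
Its *maximal error* is the maximum of the same difference over $\mathcal W$. Our benchmark is
$$\mathrm{OPT}_k=\min\{\mathrm{err}(S):S\subseteq\mathcal V,\ |S|\le k\}.$$
Our upper bounds need only samples from $pr$. Our lower bounds hold even when $pr$ is known.

### 2.3 Log-Concave Distributions

A distribution is *log-concave* if it has a log-concave density on the affine hull of its support. Examples are uniform distributions on convex sets, Dirichlet distributions with parameters at least 1, and Gaussians truncated to convex sets. Conditioning on a convex set of positive probability preserves log-concavity. So does adding independent log-concave vectors (Prékopa 1973).

A *gauge* is a function $\|\cdot\|:\mathbb R^n\to[0,\infty)$ that is convex and positively homogeneous. It need not satisfy $\|-\mathbf z\|=\|\mathbf z\|$.

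**Fact 1** (Bizeul and Klartag 2025). *There are universal constants $C,c\ge1$ for which the following holds, with $\kappa(n)=C\ln^c(n+2)$. Let $X$ be a log-concave random vector in $\mathbb R^n$ with mean zero and identity covariance, and let $G$ be standard Gaussian. Then every gauge satisfies*
$$\kappa(n)^{-1}\,\mathbb E\|G\|\le\mathbb E\|X\|\le\kappa(n)\,\mathbb E\|G\|.$$

The upper inequality goes back to Eldan and Lehec (2014). Gauges that vanish in some directions are covered by adding a small multiple of the Euclidean norm and taking a limit. By a linear change of variables, the statement holds for any nonsingular covariance shared by $X$ and $G$. We write $\kappa=\kappa(d)$.

**Fact 2** (Fradelizi 1997). *A log-concave density $\rho$ on $\mathbb R^n$ with mean $\boldsymbol\mu$ satisfies $\sup\rho\le e^n\rho(\boldsymbol\mu)$.*

## 3 Sample-Averaged Scalarisation

An optimal menu divides the simplex into $k$ convex cells, one for each policy. The best single policy for a cell is the optimal policy at the cell's mean weight. So $k$ calls to an exact solver would suffice if we knew these means.

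A single sample is a poor substitute for the mean. In high dimensions it lies near the boundary of its cell, where the solver may return a policy that suits almost no other weight. SAS, shown in Algorithm 1, therefore averages $t$ samples. Occasionally all $t$ fall in the same cell, and we show that their average is then likely to be central enough.

**Algorithm 1:** `SAS`$(\texttt{solveMDP},pr,t,N)$

```
1  P ← ∅                          // pool of policies
2  repeat N times
3      draw w_1, ..., w_t independently from pr
4      u ← (w_1 + ... + w_t) / t
5      P ← P ∪ {solveMDP(u)}
6  end
7  return P
```

The calls do not depend on each other, and the loop evaluates no policies. SAS is an anytime method: $t$ does not depend on $k$, and as $N$ grows the pool becomes competitive with larger menus.

### 3.1 Correctness

**Theorem 1.** *Let $\mathcal V\subseteq[0,1]^d$, let $pr$ be log-concave, and let the solver be $\epsilon$-approximate. For $k\ge1$ and $\delta,\eta,\beta\in(0,1)$, run SAS with*
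$$t=\lceil144\,\kappa^4/\delta^2\rceil,\qquad N\ge2\,(2k/\eta)^t\ln(k/\beta).$$
*With probability at least $1-\beta$, the pool contains a menu $S$ with $|S|\le k$ and*
$$\mathrm{err}(S)\le(1+\delta)\,(\mathrm{OPT}_k+\epsilon\bar V)+\eta .$$

The theorem assumes no smoothness of $V^*$ and places no restriction on how the solver uses its tolerance. The proof rests on the following notion of centrality. A point is central if we can move *further away* from the mean, in the same direction, without making a given convex function large.

**Definition 2.** *Let $\lambda>1$. A triple $(t,\lambda,q)$ is* admissible *if the following holds. Let $\nu$ be any log-concave distribution on $\mathcal W$, with mean $\boldsymbol\mu$. Let $F:\mathbb R^d\to\mathbb R$ be convex and nonnegative on $\mathcal W$, and let $b>0$ satisfy $\mathbb E_\nu F\le b$. Then the average $\mathbf u$ of $t$ independent draws from $\nu$ satisfies*
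$$\Pr\big[F(\boldsymbol\mu+\lambda(\mathbf u-\boldsymbol\mu))\le2b\big]\ge q .$$

**Lemma 1.** *Let $pr$ be log-concave, let $(t,\lambda,q)$ be admissible, and let $N\ge q^{-1}(2k/\eta)^t\ln(k/\beta)$. With probability at least $1-\beta$, the pool of SAS contains a menu $S$ with $|S|\le k$ and*
$$\mathrm{err}(S)\le\Big(1+\frac2{\lambda-1}\Big)(\mathrm{OPT}_k+\epsilon\bar V)+\eta .$$

*Proof.* Let $\mathbf V_1,\dots,\mathbf V_k$ be an optimal menu. Let the cell $C_j$ consist of the weights for which $j$ is the smallest index that maximises $\mathbf w\cdot\mathbf V_j$. The cells are convex and partition $\mathcal W$. Put $p_j=pr(C_j)$, and call $C_j$ *heavy* if $p_j\ge\eta/(2k)$. At least one cell is heavy.

For $p_j>0$, let $\nu_j$ be $pr$ conditioned on $C_j$. It is log-concave, and we denote its mean by $\boldsymbol\mu_j$. Define
$$F_j(\mathbf w)=V^*(\mathbf w)-(1-\epsilon)\,\mathbf w\cdot\mathbf V_j,\qquad f_j=\mathbb E_{\nu_j}F_j .$$
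Each $F_j$ is convex on $\mathbb R^d$ and nonnegative on $\mathcal W$. Moreover,
$$\sum_jp_jf_j=\mathrm{OPT}_k+\epsilon\,\mathbb E\max_j\mathbf w\cdot\mathbf V_j\le\mathrm{OPT}_k+\epsilon\bar V.\tag{1}$$

Fix a heavy cell and let $b_j=f_j+\eta(\lambda-1)/4$. Call an iteration *good for $j$* if the point $\mathbf y=\boldsymbol\mu_j+\lambda(\mathbf u-\boldsymbol\mu_j)$ satisfies $F_j(\mathbf y)\le2b_j$. With probability $p_j^t$, all $t$ samples of an iteration lie in $C_j$. Given this event, they are independent draws from $\nu_j$. So each iteration is good for $j$ with probability at least $q(\eta/2k)^t$. By the choice of $N$ and a union bound, with probability at least $1-\beta$ every heavy cell has a good iteration.

Let $\mathbf V_j'$ be the policy returned in an iteration that is good for $j$. Consider the linear function
$$L(\mathbf w)=\mathbf w\cdot\big(\mathbf V'_j-(1-\epsilon)\mathbf V_j\big).$$
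The solver's guarantee gives $L(\mathbf u)\ge0$. Since $\mathbf V_j'\in\mathcal V$, we have $L\le F_j$ on all of $\mathbb R^d$, so $L(\mathbf y)\le2b_j$. Now $\lambda\mathbf u=(\lambda-1)\boldsymbol\mu_j+\mathbf y$, and therefore
$$L(\boldsymbol\mu_j)=\frac{\lambda L(\mathbf u)-L(\mathbf y)}{\lambda-1}\ge-\frac{2b_j}{\lambda-1}.$$
The error of $\mathbf V_j'$ on its cell is thus
$$\mathbb E_{\nu_j}\big[V^*(\mathbf w)-\mathbf w\cdot\mathbf V'_j\big]=f_j-L(\boldsymbol\mu_j)\le\Big(1+\frac2{\lambda-1}\Big)f_j+\frac\eta2 .$$

Let $S$ contain $\mathbf V'_j$ for each heavy cell. The other cells have total probability at most $\eta/2$, and the error on them is at most 1. Summing over the cells and using (1) proves the lemma. □

It remains to show that a short average is central.

**Lemma 2.** *If $t\ge16\lambda^2\kappa^4$, then $(t,\lambda,1/2)$ is admissible.*

*Proof.* Take $\nu$, $F$ and $b$ as in Definition 2, and let $X\sim\nu$. Jensen's inequality gives $F(\boldsymbol\mu)\le b$, which settles the case of a point mass. Otherwise, work in the linear space $E$ spanned by the support of $X-\boldsymbol\mu$, and put
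$$B=\{\mathbf z\in E:F(\boldsymbol\mu+\mathbf z)\le2b\}.$$
This set is closed and convex, and it contains a neighbourhood of $0$ in $E$. Hence $\|\mathbf z\|=\inf\{r>0:\mathbf z/r\in B\}$ is a gauge on $E$, and $\|\mathbf z\|\le1$ exactly when $\mathbf z\in B$.

Suppose that $r=\|\mathbf z\|>1$. Then $\mathbf z/r$ lies on the boundary of $B$, and convexity gives
$$2b=F(\boldsymbol\mu+\mathbf z/r)\le(1-1/r)\,b+F(\boldsymbol\mu+\mathbf z)/r .$$
So $F(\boldsymbol\mu+\mathbf z)\ge(r+1)b$. Since $F(X)\ge0$, it follows in all cases that $\|X-\boldsymbol\mu\|\le1+F(X)/b$. Thus $\mathbb E\|X-\boldsymbol\mu\|\le2$.

The vector $Y=\sqrt t\,(\mathbf u-\boldsymbol\mu)$ is log-concave, has mean zero, and has the same covariance as $X$. Let $G$ be the centred Gaussian with that covariance. Applying Fact 1 to $Y$ and then to $X-\boldsymbol\mu$ gives
$$\mathbb E\|Y\|\le\kappa\,\mathbb E\|G\|\le\kappa^2\,\mathbb E\|X-\boldsymbol\mu\|\le2\kappa^2 .$$
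By Markov's inequality,
$$\Pr\big[\lambda(\mathbf u-\boldsymbol\mu)\notin B\big]\le2\lambda\kappa^2/\sqrt t\le1/2 .\qquad\square$$

*Proof of Theorem 1.* Take $\lambda=1+2/\delta\le3/\delta$, and combine Lemmas 1 and 2. □

The proof also covers a prior that is a mixture of $r$ log-concave distributions. We split each cell according to the component that generated the sample. The same error bound, still in terms of $\mathrm{OPT}_k$, then holds with $rk$ in place of $k$ in the menu size and in $N$.

### 3.2 Selecting the Menu

Extracting a menu from the pool needs no further solver calls, and approximate policy evaluation suffices.

**Corollary 1.** *In the setting of Theorem 1, let $\eta\le1/3$, and suppose that each vector in the pool is known to within $\eta$ in every objective. With probability at least $1-2\beta$, each of the following procedures returns a menu with error at most $(1+\delta)(\mathrm{OPT}_k+\epsilon\bar V)+6\eta$:*

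1. *exhaustive search, which returns at most $k$ policies in time $N^k\,\mathrm{poly}(N,d)$;*
2. *greedy selection, which returns at most $\ell=\lceil k\ln(1/\eta)\rceil$ policies in time $\mathrm{poly}(N,d)$.*

*Here $\beta$ is treated as a constant in the running times.*

*Proof.* Clip the estimated vectors to $[0,1]^d$, and draw $\lceil\eta^{-2}\ln(2(N+1)^\ell/\beta)\rceil$ fresh weights. Score a subset of the pool by the average, over these weights, of its best estimated scalarised value. The empty set scores 0.

By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every nonempty subset of size at most $\ell$ scores within $2\eta$ of its true expected value. The best-scoring subset of size at most $k$ is then within $4\eta$ of the menu from Theorem 1.

The score is monotone and submodular. So $\ell$ greedy steps reach a fraction $1-e^{-\ell/k}\ge1-\eta$ of the best score of $k$ policies (Nemhauser, Wolsey, and Fisher 1978). This costs one further $\eta$. □

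## 4 Lower Bounds

We now show that a polynomial number of calls cannot suffice, and that the assumptions of Theorem 1 matter. The algorithms in this section may be randomised and adaptive, and may output every policy that they have seen. All solvers are exact. Each instance is a finite set of vectors, which is realised by a one-step MOMDP with one action per vector.

### 4.1 Decoys and Hidden Policies

For a set or sequence $A$ of objectives, let $\langle\mathbf w\rangle_A$ be the average of $w_i$ over $A$. Let $\mathbf e_i$ be the unit vectors, and fix integers $m$ and $s$. We use two kinds of policy:
$$\mathbf D_T=\mathbf 1-\frac1{2m}\sum_{i\in T}\mathbf e_i,\qquad\mathbf H_A=\mathbf 1-\frac1s\sum_{i\in A}\mathbf e_i .$$
There is a *decoy* $\mathbf D_T$ for every set $T$ of $m$ objectives. There are only $k$ *hidden policies* $\mathbf H_A$, each given by a sequence $A$ of $s$ objectives. For $\mathbf w\in\mathcal W$,
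$$\mathbf w\cdot\mathbf D_T=1-\tfrac12\langle\mathbf w\rangle_T,\qquad\mathbf w\cdot\mathbf H_A=1-\langle\mathbf w\rangle_A .$$
Let $T(\mathbf w)$ consist of the $m$ objectives of smallest weight, with ties broken in a fixed way. The solver returns the best decoy $\mathbf D_{T(\mathbf w)}$ whenever that decoy is optimal.

**Lemma 3.** *Suppose that each of $A_1,\dots,A_k$ is distributed as $s$ uniform draws from the objectives, with or without replacement. An algorithm that makes $Q$ calls sees a hidden policy with probability at most $kQ\,(4m/d)^{s/2}$.*

*Proof.* Fix a weight $\mathbf u$ and let $T=T(\mathbf u)$. If at most $s/2$ entries of $A$ lie in $T$, then
$$\langle\mathbf u\rangle_A\ge\tfrac12\max_{i\in T}u_i\ge\tfrac12\langle\mathbf u\rangle_T,$$
so $\mathbf H_A$ does not beat $\mathbf D_T$. The probability that more than $s/2$ entries lie in $T$ is at most $2^s(m/d)^{s/2}$.

Fix the algorithm's coins, and consider the $Q$ weights that it queries when every answer is the best decoy. These weights do not depend on the $A_j$. The real run is identical unless some hidden policy beats the best decoy at one of them. A union bound completes the proof. □

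For the uniform prior we write $\mathbf w=\mathbf x/\sum_ix_i$, where the $x_i$ are independent exponentials with mean 1. Then $\mathbf w$ is independent of $\sum_ix_i$. So every positively homogeneous function $\phi$ satisfies $\mathbb E\phi(\mathbf w)=\mathbb E\phi(\mathbf x)/d$. The $r$-th smallest coordinate of $\mathbf x$ satisfies
$$\mathbb E\,x_{(r)}=\sum_{i=0}^{r-1}\frac1{d-i}\le\frac{2r}d\qquad(r\le d/2).\tag{2}$$

**Lemma 4.** *Let $pr$ be uniform and let $200\le m\le d/100$. In any instance that contains all decoys, a menu of at most $e^{m/6}$ decoys has expected error at least $1/(5d)$.*

*Proof.* Comparing the menu $S$ with the best decoy gives
$$\mathrm{err}(S)\ge\frac1{2d}\,\mathbb E\Big[\min_{\mathbf D_T\in S}\langle\mathbf x\rangle_T-\langle\mathbf x\rangle_{T(\mathbf x)}\Big].$$
For a fixed $T$, the Chernoff bound gives $\Pr[\langle\mathbf x\rangle_T\le1/2]\le e^{-(\ln2-1/2)m}\le e^{-0.193m}$. So the minimum exceeds $1/2$ with probability at least $1-e^{-0.026m}\ge0.99$. By (2), the second term has expectation at most $0.02$. Hence $\mathrm{err}(S)\ge0.475/(2d)$. □

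### 4.2 Quasi-Polynomially Many Calls Are Necessary

**Theorem 2.** *Let $pr$ be uniform on $\mathcal W$. Let $R\ge1$, $d\ge(80R)^{40}$ and $(80R)^2\le k\le\exp(d^{1/3})$. Consider any algorithm that makes at most*
$$Q=\tfrac14\,k^{\,\ln d/(40\ln(80R))}$$
*calls. There is an instance with an exact solver and $\mathrm{OPT}_k\le1/(5dR)$ on which, with probability at least $1/2$, the algorithm's output has expected error at least $1/(5d)$.*

We have not optimised the constants. For constant $R$, the bound on the calls is $k^{\Omega(\log d)}$.

*Proof.* Put
$$\tau=\frac1{80R},\qquad m=\lceil\sqrt d\,\rceil,\qquad s=\Big\lfloor\frac{\ln k}{2\ln(1/\tau)}\Big\rfloor\ge1 .$$
Then $\tau^{-2s}\le k\le\tau^{-4s}$. The instance consists of all decoys and $k$ hidden policies. All entries of $A_1,\dots,A_k$ are independent and uniform.

*The hidden menu is good.* Since $V^*\le1$ on $\mathcal W$, its error is at most $\mathbb E\min_j\langle\mathbf x\rangle_{A_j}/d$. Let $r=\lceil\tau d\rceil$. Given $\mathbf x$, each $A_j$ lies within the $r$ smallest coordinates with probability at least $\tau^s\ge k^{-1/2}$. The probability that none of $A_2,\dots,A_k$ does so is at most
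$$e^{-(k-1)/\sqrt k}\le e^{-(1/\tau-\tau)}\le\tau .$$
In that case we use $A_1$, which is independent of the other sequences and has $\mathbb E\langle\mathbf x\rangle_{A_1}=1$. By (2), the average of $\mathrm{OPT}_k$ over the random instance is at most $(2r/d+\tau)/d\le4\tau/d$. So with probability at least $3/4$ we have $\mathrm{OPT}_k\le16\tau/d=1/(5dR)$.

*The algorithm does not find it.* The assumption on $d$ gives $(4m/d)^{1/2}\le d^{-1/5}$ and $k\le\tau^{-4s}\le d^{s/10}$. Also $Q\le d^{s/10}/4$. By Lemma 3, a hidden policy is seen with probability at most $1/4$. Conditioned on $\mathrm{OPT}_k\le1/(5dR)$, this probability is at most $1/3$. So there is a fixed instance with $\mathrm{OPT}_k\le1/(5dR)$ on which the algorithm sees only decoys with probability at least $2/3$.

*The decoys are poor.* We have $\ln d\le6d^{1/6}$, so $\ln Q\le d^{1/3}\ln d/40\le m/6$. Lemma 4 now applies. □

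For $k=d$, the theorem also bounds what polynomially many calls can achieve. Given a constant $C\ge1$, take $80R=d^{1/(40(C+1))}$. Then $d^C$ calls cannot guarantee a factor better than $d^{\Omega(1/C)}$, even with additive error $1/(10d)$.

### 4.3 Dropping the Assumptions

**Theorem 3.** *For all sufficiently large $d$, the following hold with exact solvers.*

1. *There is a prior, not log-concave, with the following property. For every algorithm that makes at most $e^{\sqrt d/200}$ calls, there is an instance with $\mathrm{OPT}_{\lfloor\sqrt d\rfloor}=0$ on which its expected error is at least $1/(5d)$ with probability at least $1/2$.*
2. *For every algorithm that makes at most $e^{d/200}$ calls, there is an instance with a CCS of size at most $d+2$ on which its maximal error is at least $8/d$ with probability at least $1/2$.*

*Proof.* For the first part, put $k=s=\lfloor\sqrt d\rfloor$, $r=k-1$ and $m=\lfloor d/16\rfloor$. The prior picks $r$ objectives uniformly at random and gives each of them weight $1/r$. The instance consists of all decoys and $k$ hidden policies, where $A_1,\dots,A_k$ are disjoint and uniformly random. Some $A_j$ always misses the support of $\mathbf w$. Hence $V^*(\mathbf w)=1$ almost surely, and $\mathrm{OPT}_k=0$.

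By Lemma 3, a hidden policy is seen with probability at most $ke^{\sqrt d/200}2^{-s}=o(1)$. A fixed set $T$ meets the support of $\mathbf w$ in a hypergeometric number of objectives, with mean $rm/d$. This number is at least $rm/(2d)$, except with probability $e^{-rm/(8d)}=e^{-(1-o(1))\sqrt d/128}$. In that event, $\mathbf D_T$ has error at least $1/(4d)$ at $\mathbf w$. By a union bound, any $e^{\sqrt d/200}$ decoys have expected error at least $(1-o(1))/(4d)$.

For the second part, let $b=16/d$, and let $A$ contain each objective independently with probability $1/4$. The instance is
$$\mathcal V=\{\mathbf e_1,\dots,\mathbf e_d,\ (b/2)\mathbf 1,\ b\mathbf 1_A\}.$$
The solver returns $b\mathbf 1_A$ only when it is the unique optimum. At a weight $\mathbf u$, this requires $\max_iu_i<b$ and $\sum_{i\in A}u_i>1/2$. The first condition implies $\sum_iu_i^2<b$. By Hoeffding's inequality, the second then has probability at most $e^{-1/(8b)}=e^{-d/128}$.

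As in Lemma 3, the algorithm therefore misses $b\mathbf 1_A$ with probability $1-o(1)$. Also $|A|\ge d/8$ with probability $1-o(1)$. At the weight that is uniform on $A$, the missed policy has value $16/d$, and all others have value at most $8/d$.

In both parts, averaging over the random instance yields a fixed instance with the stated property. □

## 5 Comparison with SSII

SSII solves the problem only at weights drawn from the prior. If each sample is solved to accuracy $\epsilon$, its output is the pool of SAS with $t=1$. Our tools determine how well this performs.

**Theorem 4.** *Consider SAS with $t=1$.*

1. *Let $pr$ be log-concave, let $1\le a\le d$, and let $N\ge4e^{2a}(k/\eta)\ln(k/\beta)$. With probability at least $1-\beta$, the pool contains at most $k$ policies with expected error at most $(1+2d/a)(\mathrm{OPT}_k+\epsilon\bar V)+\eta$.*
2. *Let $pr$ be uniform, let $200\le m\le d/100$, and let $N\le e^{m/6}$. There is an instance with an exact solver and $\mathrm{OPT}_1\le5m/d^2$ on which, with probability at least $1/2$, the whole pool has expected error at least $1/(5d)$.*

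So polynomially many samples give a factor $O(d)$, while a sufficiently small constant factor takes $e^{\Omega(d)}$ samples. The lower bound holds for an exact solver, so no redistribution of runtime among the samples can avoid it.

*Proof.* For the first part, it suffices by Lemma 1 to show that $(1,\lambda,e^{-2a}/2)$ is admissible for $\lambda=1+a/d$. Take $\nu$, $F$ and $b$ as in Definition 2. The case of a point mass is immediate. Otherwise, move the origin to $\boldsymbol\mu$, and let $\rho$ be the density of $\nu$ on its affine hull, which has dimension $n\le d$.

By Markov's inequality, the set $B=\{F\le2b\}$ has $\nu(B)\ge1/2$. Log-concavity and Fact 2 give
$$\rho(\mathbf z/\lambda)\ge\rho(\mathbf z)^{1/\lambda}\rho(0)^{1-1/\lambda}\ge e^{-n(\lambda-1)}\rho(\mathbf z).$$
Hence, for $X\sim\nu$,
$$\Pr[\lambda X\in B]=\lambda^{-n}\int_B\rho(\mathbf z/\lambda)\,d\mathbf z\ge e^{-2n(\lambda-1)}\nu(B)\ge e^{-2a}/2 .$$

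For the second part, take all decoys together with the policy $(1-5m/d^2)\mathbf 1$. This policy alone has error at most $5m/d^2$.

The number of coordinates with $x_i\le4m/d$ is binomial with mean at least $3m$. So $x_{(m)}\le4m/d$, except with probability $e^{-2m/3}$. Also $\sum_ix_i\ge d/2$, except with probability $e^{-0.193d}$. When both inequalities hold, the best decoy has value at least $1-4m/d^2$ at $\mathbf w$, so the solver returns it. By a union bound, all $N$ samples yield decoys with probability at least $1/2$. Lemma 4 completes the proof. □

## 6 Related Work

The closest work is that of Roijers et al. (2014), from which we take the solver model, the use of a prior and the two error measures. Zintgraf et al. (2015) develop expected utility as a quality measure for multi-objective methods.

Existing guarantees for outer-loop methods mostly concern every weight. Daskalakis, Diakonikolas, and Yannakakis (2016) analyse the number of calls for two objectives. Nemesch et al. (2026) give an adaptive approximation algorithm for linear-parametric problems, and Kim et al. (2026) build policy portfolios that cover all preferences. By the second part of Theorem 3, no method with a guarantee for every weight can have a cost like that of Theorem 1.

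Choosing $k$ solutions for a population of linear objectives is a *segmentation problem* (Kleinberg, Papadimitriou, and Raghavan 2004). Viappiani and Boutilier (2010) study it for Bayesian recommendation sets, using greedy selection and iterations that re-optimise at the means of cells. Greedy selection needs a pool that contains a good menu. Theorem 1 supplies such a pool from solver calls alone.

The error at $\mathbf w$ of a policy that is optimal at $\mathbf u$ is a Bregman divergence generated by $V^*$. Our problem is therefore a form of Bregman clustering (Banerjee et al. 2005). The idea of guessing a small sample from each cluster and averaging it comes from $k$-means clustering (Inaba, Katoh, and Imai 1994; Kumar, Sabharwal, and Sen 2010). Ackermann, Blömer, and Sohler (2010) extend it to divergences that are within a constant factor of a quadratic form. That condition fails for the piecewise-linear value functions of MOMDPs. Lemmas 1 and 2 allow an arbitrary convex function, and restrict the distribution instead.

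Hiding a random good solution among symmetric alternatives is a standard way to prove oracle lower bounds (e.g., Mirrokni, Schapira, and Vondrák 2008). Theorem 2 adapts it to the boundary of the simplex, under a prior that reveals nothing about the instance.

## 7 Conclusions and Future Work

A log-concave prior reduces the number of solver calls for a near-optimal menu from exponential to quasi-polynomial in the number of objectives, when the menu size and the inverse additive error are polynomial in $d$. The saving comes from solving at averages of sampled weights. It is not available by solving at the samples themselves, and no algorithm reaches a polynomial number of calls.

Our results concern the number of calls, and their constants are too large to prescribe practical values of $t$. Selecting exactly $k$ policies from the pool also takes time exponential in $k$ with our method.

The main open question is the exponent. For constant $\delta$, $k=d$ and $\eta=d^{-2}$, the number of calls lies between $d^{\Omega(\log d)}$ and $d^{\mathrm{polylog}(d)}$. If Lemma 2 holds with $t=O(\lambda^2\log d)$, then Lemma 1 closes this gap. A second question is whether adaptivity can make the dependence on $1/\eta$ polynomial.
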